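# Online nearest neighbor classification with adaptive labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasgupta and So proved that the 1-nearest neighbor rule has a vanishing mistake rate against dominated adversaries, provided the labels come from a concept fixed in advance. We remove this proviso. In every separable metric measure space, if the rule learns all fixed concepts, then it learns every Glivenko–Cantelli class with labels chosen in hindsight, even when $o(T)$ of them are arbitrary. No learner can learn any other class. This applies to every norm and every finite measure on $\mathbb R^d$. There, a $\gamma$-fraction of arbitrary labels lets a $\sigma$-smoothed adversary force a mistake rate of order $\sqrt{\gamma/\sigma}$ in the worst case, and no more.

## 1 Introduction

Let $(\mathcal X,\rho)$ be a separable metric space. We consider the following game. In round $t=1,2,\dots$

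- an instance $x_t\in\mathcal X$ arrives,
- the learner guesses its label,
- an adversary announces a label $y_t\in\{0,1\}$.

The *nearest neighbor rule* guesses $y_{N(t)}$, where $N(t)<t$ minimizes $\rho(x_t,x_{N(t)})$. The adversary breaks ties, with one exception: if $x_t$ has appeared before, $N(t)$ is its latest appearance. The exception has no effect when the label is a function of the instance.

Dasgupta and So (2023) analyze this rule when $y_t=c(x_t)$ for a *concept* $c$, a Borel function $\mathcal X\to\{0,1\}$ chosen before the game. Their adversary adapts its instances to the past, but not its labels. So (2023) lists this as the drawback of their theorem relative to other work on smoothed online learning, where the adversary controls both. In that work, however, the learner is told a concept class and is designed around it.

> **Question.** Which concept classes does the nearest neighbor rule learn when the adversary chooses the labels as the game unfolds?

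### 1.1 A negative result: small boundaries are not enough

The *boundary* of a concept is the set of points lying in the closures of both label classes. For a fixed concept, a boundary of measure zero guarantees learning. For adaptive labels it does not, even if the instances are i.i.d. and the class has VC dimension one.

**Example 1.** Let $\mathcal X=\prod_{j\ge1}\{0,1,\dots,b_j\}$. If $u$ and $v$ first differ in coordinate $j$, put $\rho(u,v)=4^{-j}$ when $u_jv_j=0$, and $\rho(u,v)=2\cdot4^{-j}$ otherwise. Draw i.i.d. instances with independent coordinates, where coordinate $j$ is $0$ with probability $2^{-j-1}$ and is otherwise uniform on $\{1,\dots,b_j\}$.

Let $c_k(u)=1$ if one of $u_1,\dots,u_k$ is zero, and $c_k(u)=0$ otherwise. These concepts increase with $k$ and have empty boundaries. The adversary gives label 1 to the instances that have a zero coordinate. At every time, some $c_k$ fits all the labels so far. Label 0 has probability at least $1/2$.

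Given $b_1,\dots,b_{j-1}$, take an even $T_j\ge j$ so large that, with probability at least $1-2^{-j}$, every prefix $(u_1,\dots,u_{j-1},0)$ appears by time $T_j/2$. Then take $b_j$ so large that, with probability at least $1-2^{-j}$, no nonzero value of coordinate $j$ repeats by time $T_j$. Almost surely both events hold for all large $j$. When they hold, every round in $(T_j/2,T_j]$ with label 0 has a nearest neighbor with label 1. The mistake rate therefore has upper limit at least $1/4$.

This space is in the spirit of known counterexamples for i.i.d. nearest neighbor classification (Cérou and Guyader, 2006). The rule also fails on a fixed concept here, namely $\sup_kc_k$. We will show that a space admits a failure of the first kind exactly when it admits one of the second.

### 1.2 Smoothed analysis with adaptive labels

Let $\nu$ be a finite Borel measure on $\mathcal X$, normalized to have mass one. Conditionally on the past, $x_t$ has a law $\mu_t$ chosen by the adversary.

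**Definition 2 (Dasgupta and So, 2023).** The adversary is *dominated* if $\mu_t(A)\le\epsilon(\nu(A))$ for all $t$ and all Borel $A$, where $\epsilon$ is a fixed nondecreasing function with $\epsilon(\delta)\to0$ as $\delta\to0$. It is *$\sigma$-smoothed* if this holds with $\epsilon(\delta)=\delta/\sigma$.

A *class* $\mathcal C$ is a nonempty countable set of concepts. Countability only serves measurability. The results also cover any family that has a countable subfamily with the same restrictions to finite sets, such as halfspaces, Euclidean balls or convex sets. For a label sequence $y$, put
$$L_T(y)=\min_{c\in\mathcal C}\#\{t\le T:c(x_t)\ne y_t\}.$$
The minimizer may depend on $T$ and on all the instances. Call $y$ *realizable* if $L_T(y)=0$ for every $T$. A learner *learns* $\mathcal C$ if its mistake rate tends to zero almost surely against every dominated adversary whose labels are almost surely realizable.

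The class is *Glivenko–Cantelli* (GC) if, for i.i.d. $z_i\sim\nu$,
$$\sup_{c\in\mathcal C}\Big|\frac1n\sum_{i\le n}c(z_i)-\int c\,d\nu\Big|\to0\qquad\text{a.s.}$$
Every class of finite VC dimension is GC, and so are many others.

### 1.3 Main results

For a Borel set $Q$, count the mistakes made in $Q$ by
$$M_T^Q(y)=\#\{2\le t\le T:\ x_t\in Q,\ y_t\ne y_{N(t)}\}.$$
We write $M_T^Q(c)$ when $y_t=c(x_t)$, and omit $Q$ when $Q=\mathcal X$.

**Definition 3.** A Borel set $Q$ is *tame* if $M_T^Q(c)=o(T)$ almost surely for every fixed concept $c$ and every dominated adversary.

The *observed boundary* $\partial y$ is the set of points all of whose neighborhoods contain two instances $x_s,x_t$ with $y_s\neq y_t$.

**Theorem 4 (Convergence with adaptive labels).** *Let $Q$ be tame, let $\mathcal C$ be GC, and let the adversary be dominated. Almost surely, for all label sequences $y$ simultaneously,*
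$$L_T(y)=o(T)\ \text{ and }\ \nu(\partial y\setminus Q)=0\qquad\Longrightarrow\qquad M_T(y)=o(T).$$

The labels may thus be chosen after the entire instance sequence has been seen.

The main theorem of Dasgupta and So (2023) assumes that the boundary of $c$ is the union of a countable set and a null set. Such sets are tame (Lemma 8). Their theorem is therefore the case of Theorem 4 in which $\mathcal C=\{c\}$, $L_T=0$, and $Q$ is the boundary of $c$.

When $\mathcal X$ itself is tame, the boundary condition disappears. The result is then best possible, in both the space and the class.

**Theorem 5 (Optimality of nearest neighbor).** *For every separable $(\mathcal X,\rho,\nu)$, the following are equivalent.*

- *(a) $\mathcal X$ is tame: the rule learns every fixed concept.*
- *(b) $\mathcal X$ is resilient (Definition 7): a small fraction of the rounds can be the nearest neighbors of only a small fraction of the rounds.*
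- *(c) The rule learns every GC class.*
- *(d) The rule learns every class $c_1\le c_2\le\cdots$ of concepts with null boundaries.*

*Moreover, a class that is not GC is learned by no learner. In a tame space, the rule therefore learns every class that any learner can learn, including learners that know $\mathcal C$ and $\nu$.*

Finite-dimensional normed spaces are always tame, and in them we determine the cost of a constant fraction of arbitrary labels.

**Theorem 6 (A square-root law).** *Let $\mathcal X=\mathbb R^d$, with any norm and any Borel probability measure $\nu$.*

- *(i) $\mathcal X$ is tame.*
- *(ii) Let $\mathcal C$ be GC and let the adversary be $\sigma$-smoothed. Almost surely, for all $y$,*
$$\limsup_{T\to\infty}\frac{M_T(y)}T\le21\cdot11^d\sqrt{\frac\gamma\sigma},\qquad\text{where }\gamma=\limsup_{T\to\infty}\frac{L_T(y)}T.$$

*The dependence on $\gamma$ and $\sigma$ is optimal:*

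- *(iii) For $0<\gamma\le\sigma\le1/2$ and $\mathcal C=\{0\}$, there are a measure $\nu$ on $\mathbb R$ and a $\sigma$-smoothed adversary such that, almost surely, $L_T(y)\le\gamma T$ for all $T$ and $\limsup_T M_T(y)/T\ge\frac1{515}\sqrt{\gamma/\sigma}$.*

We do not claim that the dependence on $d$ is optimal, or that the boundary condition of Theorem 4 is necessary in spaces that are not tame.

### 1.4 Related works

Cover and Hart (1967) studied the rule on i.i.d. data. The closest work to ours is Dasgupta and So (2024). They extend the null-boundary theorem to processes that are dominated only on time average. They also prove that $\mathcal X$ is tame if it is *upper doubling*, meaning that $\rho$ has doubling dimension $d$ and $\nu(B(x,r))\le Cr^d$ for all balls. Theorems 4 and 5 upgrade this second result to adaptive and corrupted labels.

We borrow their plan of approximating the target and bounding the influence of the points where the approximation is wrong. Their influence bound concerns points marked on arrival, and has order $\gamma\log(1/\gamma)$ for fixed $\sigma$. Ours concerns points chosen in hindsight. Theorem 6(iii) shows that their order cannot hold for general measures, even on the line.

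Smoothed online learning with adversarial labels is studied by Rakhlin et al. (2011), Haghtalab et al. (2022) and Block et al. (2022). Blanchard (2025) and Voitovych et al. (2026) dispense with knowledge of $\nu$. Blanchard et al. (2026) show that domination is exactly what makes all VC classes learnable. These works give quantitative sublinear regret at every noise level, which the nearest neighbor rule does not achieve, but their algorithms need the class.

Blanchard (2022) obtains consistency for fixed concepts in all separable spaces by modifying the rule so that each point is used boundedly often. Resilience is an averaged form of that property for the unmodified rule. Blanchard and Jaillet (2023) give other rules that compete with each fixed measurable function under adversarial labels. Bhattacharjee et al. (2025) treat the $k_n$-nearest neighbor rule with labels drawn from a fixed conditional distribution.

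## 2 Preliminaries

Write $r_t=\rho(x_t,x_{N(t)})$, and call round $t$ a *child* of round $N(t)$. The upper density of a set $S$ of rounds is $\bar d(S)=\limsup_T|S\cap[1,T]|/T$. Open and closed balls are denoted by $B$ and $\bar B$.

### 2.1 Resilient sets

**Definition 7.** The *influence* of $h$ rounds on $Q$ is
$$I_T^Q(h)=\max_{H\subset\{1,\dots,T\},\ |H|\le h}\#\{2\le t\le T:\ x_t\in Q,\ N(t)\in H\}.$$
The set $Q$ is *resilient* if $\lim_{\gamma\downarrow0}\limsup_T I_T^Q(\gamma T)/T=0$ almost surely against every dominated adversary.

Changing a label affects only that round and its children. So if $y$ and $y'$ differ in at most $h$ of the first $T$ rounds, then
$$M_T^Q(y)\le M_T^Q(y')+h+I_T^Q(h).\tag{1}$$
Note also that, by our convention on repeated instances, each round has at most one child with $r_t=0$.

### 2.2 Dominated adversaries

The first lemma collects arguments from Dasgupta and So (2023).

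**Lemma 8.** *Against a dominated adversary:*

- *(i) for each Borel $A$, almost surely $\bar d\{t:x_t\in A\}\le\epsilon(\nu(A))$;*
- *(ii) almost surely, $\bar d\{t:r_t>r\}=0$ for every $r>0$.*

*Moreover, a Borel set that is the union of a countable set and a null set is tame.*

*Proof.* Part (i) is the strong law for the bounded martingale differences $\mathbb 1\{x_t\in A\}-\mu_t(A)$.

For (ii), cover all but mass $\delta$ of $\mathcal X$ by finitely many balls of radius $r/2$. Each ball contains at most one instance with $r_t>r$. Apply (i) to the uncovered set, and let $\delta$ and $r$ run through sequences tending to zero.

For the last claim, a fixed concept causes at most one mistake at each point. Deleting finitely many points leaves a set of arbitrarily small mass, to which (i) applies. ∎

The next lemma is an order-preserving form of the coupling of Haghtalab et al. (2022) and Block et al. (2022), combined with a truncation as in Blanchard et al. (2026).

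**Lemma 9.** *Fix a dominated adversary and $\eta>0$. There is a $\sigma\in(0,1]$ such that an extension of the probability space carries i.i.d. points $z_i\sim\nu$ and random indices $i(1)<i(2)<\cdots$ with*
$$i(T)/T\to1/\sigma\qquad\text{and}\qquad\bar d\{t:x_t\ne z_{i(t)}\}\le\eta\qquad\text{a.s.}$$
*For a $\sigma$-smoothed adversary, this holds with the given $\sigma$ and $\eta=0$.*

*Proof.* Let $p_t=d\mu_t/d\nu$, and choose $K$ with $\epsilon(1/K)\le\eta$. Since $\nu(p_t>K)\le1/K$, we have $\mu_t(p_t>K)\le\eta$. Put $x_t'=x_t$ if $p_t(x_t)\le K$, and otherwise let $x_t'$ be a fresh draw from $\nu$. By the martingale strong law, the replaced rounds have upper density at most $\eta$. The conditional law $\mu_t'$ of $x_t'$ satisfies $\sigma\mu_t'\le\nu$ with $\sigma=1/(K+1)$. For a smoothed adversary, simply take $x_t'=x_t$.

Build the sequence $z$ as follows. In round $t$, toss independent coins with heads probability $\sigma$ until one shows heads. For each tails, append a fresh draw from $(\nu-\sigma\mu_t')/(1-\sigma)$. On heads, append $x_t'$ and call its position $i(t)$. Given everything generated so far, the next term has law $\nu$, so the $z_i$ are i.i.d. The increments of $i(t)$ are i.i.d. with mean $1/\sigma$. ∎

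### 2.3 Glivenko–Cantelli classes

Let $\Delta_n$ be the number of labelings of an i.i.d. sample $z_1,\dots,z_n$ produced by $\mathcal C$.

**Fact 10 (Vapnik and Chervonenkis, 1971; Steele, 1978; Talagrand, 1987).** *A countable class is GC if and only if $\mathbb E\log\Delta_n=o(n)$. If it is not GC, there is a Borel set $E$ with $\nu(E)>0$ such that, for every $n$, the class shatters $\nu^n$-almost every tuple in $E^n$.*

**Proof sketch of Theorem 4.** Outside $Q$, mistakes concentrate near the closed set $\partial y$. This set is random, but countably many fixed sets suffice to approximate it. Inside $Q$, the labels agree on most rounds with one of finitely many fixed concepts, each of which is learned. By (1), the other rounds do little harm if $Q$ is resilient. The main step, in Section 4, shows that every tame set is resilient.

## 3 Convergence with adaptive labels

**Proposition 11.** *Fix a Borel set $Q$ and a dominated adversary. Almost surely, every $y$ with $\nu(\partial y\setminus Q)=0$ satisfies $M_T^{\mathcal X\setminus Q}(y)=o(T)$.*

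*Proof.* Let $\mathcal U$ be the family of finite unions of sets from a countable base, including the empty union. Work on the almost sure event on which Lemma 8(ii) holds and Lemma 8(i) holds for all the sets $\mathcal X\setminus(U\cup Q)$ with $U\in\mathcal U$.

Fix $y$ and $\delta>0$. Let $F_r$ be the closure of the set of $x$ for which $\bar B(x,r)$ contains two instances with different labels. The sets $F_r$ decrease to $\partial y$ as $r\downarrow0$, so $\nu(F_r\setminus Q)<\delta$ for some $r>0$. The complement of $F_r$ is an increasing union of members of $\mathcal U$. Hence some $U\in\mathcal U$ is disjoint from $F_r$ and satisfies $\nu(\mathcal X\setminus(U\cup Q))<\delta$.

A mistake outside $Q$ has either $r_t>r$ or $x_t\in F_r\setminus Q\subset\mathcal X\setminus(U\cup Q)$. These rounds have upper density at most $\epsilon(\delta)$. Let $\delta\to0$. ∎

Neither Lemma 8 nor this proof uses that the labels are binary. Together they recover the theorem of Dasgupta and So (2023) for arbitrary label sets.

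**Proposition 12.** *Let $Q$ be tame and resilient, and let $\mathcal C$ be GC. Against a dominated adversary, $\sup_{c\in\mathcal C}M_T^Q(c)=o(T)$ almost surely.*

*Proof.* Fix $\eta>0$ and apply Lemma 9. The class $\mathcal D=\{\mathbb 1\{c\ne c'\}:c,c'\in\mathcal C\}$ produces at most $\Delta_n^2$ labelings, so it is GC by Fact 10.

In particular, there exists a finite sample on which all empirical means over $\mathcal D$ are within $\eta\sigma$ of the true means. Fix one such sample, and let $\mathcal G\subset\mathcal C$ contain one concept for each labeling of it that $\mathcal C$ produces. Then $\mathcal G$ is finite and deterministic, and each $c\in\mathcal C$ has some $g_c\in\mathcal G$ with $\nu(c\ne g_c)\le\eta\sigma$.

Now apply the GC property of $\mathcal D$ to the sequence $z$ of Lemma 9. Almost surely, uniformly in $c$,
$$\#\{t\le T:c(x_t)\ne g_c(x_t)\}\le(\eta+o(1))T+(\eta\sigma+o(1))\,i(T),$$
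which is eventually at most $3\eta T$. By (1), for large $T$,
$$\sup_{c\in\mathcal C}M_T^Q(c)\le\max_{g\in\mathcal G}M_T^Q(g)+3\eta T+I_T^Q(3\eta T).$$
The first term on the right is $o(T)$ by tameness. Let $\eta\to0$ along a sequence and use resilience. ∎

**Proof of Theorem 4.** By Theorem 14 below, $Q$ is resilient. By (1) and Proposition 12, almost surely every $y$ with $L_T(y)=o(T)$ satisfies
$$M_T^Q(y)\le\sup_{c\in\mathcal C}M_T^Q(c)+L_T(y)+I_T^Q(L_T(y))=o(T).$$
Proposition 11 handles the mistakes outside $Q$. ∎

The restriction on the class is forced by Talagrand's theorem.

**Proposition 13.** *If $\mathcal C$ is not GC, no learner learns it.*

*Proof.* Take $E$ from Fact 10. Draw the instances i.i.d. from $\nu(\cdot\mid E)$, which is $\nu(E)$-smoothed, and label them by independent fair coins. Almost surely every initial segment is shattered, so the labels are realizable. Every learner has limiting mistake rate $1/2$. ∎

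## 4 Tame sets are resilient

**Theorem 14.** *In every separable metric measure space, every tame set is resilient.*

Suppose that a few rounds have many children. We would like to give those rounds the wrong label, but they are identified only in hindsight, and need not lie in any fixed set of small mass. Instead, each time a point is used as a neighbor, we play with small probability a *twin* of it, drawn from a small fixed set $A$. A heavily used point soon has a twin. We arrange that the twin is almost exchangeable with the original, so that it takes over a constant fraction of the later children. These are then mistakes on the fixed concept $\mathbb 1_A$.

*Proof.* Let $Q$ be tame, and suppose that some adversary, dominated with rate $\epsilon$, violates resilience. Choose $\alpha\in(0,1)$ so that the limit in Definition 7 exceeds $4\alpha$ on an event $E$ of probability greater than $\alpha$. Choose $\delta>0$ with $\epsilon(\delta)<\alpha^2/4$.

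**Step 1: atoms can be ignored.** Let $S$ be the countable set of atoms of $\nu$. We claim that the rounds with $x_t\in Q$, $r_t>0$ and $x_{N(t)}\in S$ almost surely have density zero.

Let $D\subset S$ be finite. If $x_{N(t)}\in S\setminus D$, then either $x_t\in S\setminus D$ or round $t$ is a mistake on $\mathbb 1_{S\setminus D}$. By tameness, such rounds have upper density at most $\epsilon(\nu(S\setminus D))$. If $x_{N(t)}\in D$, then either $r_t>r$ or $x_t\in\bigcup_{a\in D}(\bar B(a,r)\setminus\{a\})$. The mass of this union tends to zero with $r$, so these rounds have density zero by Lemma 8. Letting $D$ increase to $S$ proves the claim.

Call round $t$ *relevant* if $x_t\in Q$ and $x_{N(t)}\notin S$. Recall that a round has at most one child with $r_t=0$. It follows that almost surely on $E$, for every $j\ge1$, there are infinitely many $T$ at which some set of at most $\alpha T/j$ rounds has more than $3\alpha T$ relevant children up to time $T$.

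**Step 2: stages.** We choose deterministic times $1=T_0<T_1<\cdots$ and call $(T_{j-1},T_j]$ stage $j$. A relevant round of stage $j$ is *late* if at least $j$ earlier rounds of that stage are children of the same round.

Suppose $T_{j-1}$ has been chosen, and consider a time $T>T_{j-1}/\alpha$ as in Step 1. Among the more than $3\alpha T$ relevant children, at most $\alpha T$ precede the stage. If the stage extends to $T$, at most $j\cdot\alpha T/j$ of the others fail to be late. We may therefore choose $T_j$ so large that the event
$$E_j=\{\text{for some $T$ in stage $j$, more than $\alpha T$ rounds in $(T_{j-1},T]$ are late}\}$$
has probability greater than $\alpha$. On $E_j$, let $\tau_j$ be the first such $T$.

**Step 3: cells.** Let $\Theta_j$ record, for each $2\le t\le T_j$, the index $N(t)$ and whether $t$ is relevant. It takes finitely many values, and it determines $E_j$, $\tau_j$ and the late rounds of stage $j$.

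By domination, the law of $(x_1,\dots,x_{T_j})$ is absolutely continuous with respect to $\nu^{T_j}$. So its restriction to each event $\{\Theta_j=\theta\}$ has a density $f_\theta$. The Borel $\sigma$-algebra is countably generated. By martingale convergence, there is thus a finite Borel partition $\mathcal P_j$ of $\mathcal X$, refining $\{S,\mathcal X\setminus S\}$, such that
$$\sum_\theta\|f_\theta-\tilde f_\theta\|_{L^1(\nu^{T_j})}\le1/j,\tag{2}$$
where $\tilde f_\theta$ is the average of $f_\theta$ over products of cells of $\mathcal P_j$.

The $\tilde f_\theta$ define an *averaged law* for $(x_1,\dots,x_{T_j},\Theta_j)$. It preserves the joint law of $\Theta_j$ and the cells containing the instances. Given these, it makes the instances independent, each distributed as $\nu$ conditioned on its cell.

**Step 4: twins.** Split each cell of $\mathcal P_j$ that lies outside $S$ and has positive mass into $\lceil2^j/\delta\rceil$ Borel pieces of equal mass. This is possible because $\nu$ is atomless outside $S$. Select one piece of each such cell uniformly at random. The union $A$ of all selected pieces, over all $j$, satisfies $\nu(A)\le\delta$.

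After round $t$ of stage $j$, toss a coin with heads probability $1/j$. If it shows heads and $x_{N(t)}\notin S$, create a *twin of round $N(t)$*. This is a draw from $\nu$ conditioned on the selected piece of the cell of $\mathcal P_j$ containing $x_{N(t)}$.

We generate the selections, the coins, and a candidate twin for every round and cell in advance, independently of the original game. That game is not affected by the twins. Averaged over the selection, each candidate has law $\nu$ conditioned on its whole cell.

Let $t$ be a late round of stage $j$. Call it *captured* if round $N(t)$ received a twin in this stage before round $t$, and the first such twin $w$ satisfies
$$\rho(x_t,w)\le\rho(x_t,x_{N(t)}).$$
On $E_j$, let $\Phi_j$ be the number of captured rounds in $(T_{j-1},\tau_j]$, divided by $\tau_j$. Off $E_j$, let $\Phi_j=0$. This is a $[0,1]$-valued function of $(x_1,\dots,x_{T_j},\Theta_j)$ and the auxiliary randomness, with the indices $N(t)$ read from $\Theta_j$.

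We first bound its mean under the averaged law. Condition on $\Theta_j$ and the cells, and fix a late round $t$. The twin $w$ exists with probability at least $1-(1-1/j)^j\ge1/2$. Condition also on coins for which it exists. Then $w$ and $x_{N(t)}$ are i.i.d. and independent of $x_t$, so by symmetry $t$ is captured with probability at least $1/2$. Hence the mean of $\Phi_j$ under the averaged law is at least $\Pr(E_j)\,\alpha/4\ge\alpha^2/4$.

By (2), its true mean is at least $\alpha^2/4-1/j$. The reverse Fatou lemma gives
$$\mathbb E\,\bar d\{\text{captured rounds}\}\ge\mathbb E\limsup_j\Phi_j\ge\alpha^2/4.\tag{3}$$
Fix an outcome of the selections for which (3) holds conditionally. The set $A$ is now deterministic.

**Step 5: a new adversary.** The new adversary simulates the original game and plays its instances in order, inserting each twin when it is created. It breaks ties in favor of points of $A$.

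Each of its conditional laws is either some $\mu_t$ or a mixture $(1-1/j)\mu_t+\xi/j$, where $\xi$ is one of the finitely many twin distributions of stage $j$. These have densities bounded by a constant $K_j$. So the new adversary is dominated, with rate
$$s\mapsto\epsilon(s)+\sup_j\frac{\min(1,K_js)}j,$$
which tends to zero as $s\to0$.

In a captured round, some earlier twin is at least as close to $x_t$ as every earlier original instance. So its neighbor in the new game lies in $A$. Unless $x_t\in A$, the round is a mistake on $\mathbb 1_A$, made in $Q$.

In the original game, the rounds with $x_t\in A$ have upper density at most $\epsilon(\delta)<\alpha^2/4$. By (3), the captured rounds with $x_t\notin A$ have positive upper density with positive probability. Inserting twins at most doubles the elapsed time, so the same holds in the new game. This contradicts the tameness of $Q$. ∎

For the remaining implications of Theorem 5, we reduce general concepts to small open sets.

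**Lemma 15.** *For each concept $c$ and $\delta>0$, there is an open set $A$ with $\nu(A)\le\delta$ such that, against any dominated adversary, almost surely*
$$M_T(c)\le\epsilon(\delta)T+\#\{2\le t\le T:\ x_t\notin A,\ x_{N(t)}\in A\}+o(T).$$

*Proof.* By regularity of $\nu$, there are closed sets $F_0\subset\{c=0\}$ and $F_1\subset\{c=1\}$ whose union has mass greater than $1-\delta$. For small $r>0$, this remains true after replacing $F_0$ by $\{x\in F_0:\rho(x,F_1)\ge2r\}$. Put $A=\mathcal X\setminus(F_0\cup F_1)$. A mistake with both $x_t$ and $x_{N(t)}$ outside $A$ has $r_t>r$. Now apply Lemma 8. ∎

**Proof of Theorem 5.** Theorem 14 gives (a)⇒(b), and Theorem 4 with $Q=\mathcal X$ gives (a)⇒(c). An increasing sequence of concepts has VC dimension at most one, so (c)⇒(d).

For (b)⇒(a), apply Lemma 15. For large $T$, at most $(\epsilon(\delta)+\delta)T$ of the first $T$ instances lie in $A$. So the middle term is at most $I_T((\epsilon(\delta)+\delta)T)$. Let $\delta\to0$ along a sequence.

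For (d)⇒(a), the middle term in Lemma 15 is at most $M_T(\mathbb 1_A)$. Around each point, all but countably many spheres are null. By separability, $A$ is therefore a countable union of open balls with null boundaries. Let $c_k$ be the indicator of the union of the first $k$ balls. These concepts increase and have null boundaries, and the labels $\mathbb 1_A(x_t)$ are realizable by them. So (d) gives $M_T(\mathbb 1_A)=o(T)$. Again let $\delta\to0$.

The last assertion is Proposition 13. ∎

## 5 Mistake rates in normed spaces

Let $\mathcal X=\mathbb R^d$ with any norm. We use cones, following Stone (1977). A maximal $\frac15$-separated subset of the unit sphere has at most $\kappa=11^d$ points, by comparing volumes. So $\mathbb R^d\setminus\{0\}$ splits into at most $\kappa$ cones, in each of which any two unit vectors are within distance $2/5$. If $u,v$ lie in one cone and $\|v\|\le\|u\|$, rescaling $u$ to length $\|v\|$ shows that
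$$\|u-v\|\le\|u\|-\tfrac35\|v\|.\tag{4}$$

### 5.1 How many children can a few points have?

Given $z_1,\dots,z_n$, call $J\subset\{1,\dots,n\}$ *$h$-served* if there are points $a_j\in\mathbb R^d$ for $j\in J$, taking at most $h$ distinct values, such that
$$s_j:=\|z_j-a_j\|>0\qquad\text{and}\qquad s_j\le\|z_j-z_i\|\ \text{ for all }i<j\text{ in }J.$$
Let $W_n(h)$ be the largest size of such a set. It is measurable, since for each $J$ the condition defines a projection of a $\sigma$-compact set. The points $a_j$ need not belong to the sample. This matters because the rounds that Lemma 9 fails to embed may be the influential ones.

**Lemma 16.** *For i.i.d. $z_i\sim\nu$ and integers $1\le h\le n$, we have $\mathbb E\,W_n(h)\le19\kappa\sqrt{hn}$.*

*Proof.* Put $m=1/(2h)$ and $k=\lceil4\sqrt{n/h}\rceil$. Let $R(x)$ be the least $r\ge0$ with $\nu(\bar B(x,r))\ge m$. The function $R$ is 1-Lipschitz, and $\nu(B(x,R(x)))\le m$.

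Call $i$ a *starter* if there are indices $i<i_1<\dots<i_k\le n$ whose points all lie in $B(z_i,R(z_i))$ and satisfy
$$\|z_{i_1}-z_{i_k}\|>\|z_{i_2}-z_{i_k}\|>\dots>\|z_{i_{k-1}}-z_{i_k}\|>0.$$
We count starters by the classical first-moment argument for monotone subsequences. At most $k$ of the $k!$ orderings of $k$ points satisfy these inequalities, since the last point determines the order. By exchangeability and $k!\ge(k/e)^k$,
$$\Pr(i\text{ is a starter})\le\binom nk m^k\frac k{k!}\le k\Big(\frac{e^2nm}{k^2}\Big)^k\le k4^{-k}\le\frac1k.$$
The expected number of starters is thus at most $n/k\le\sqrt{hn}$.

Subsets of served sets are served. So it suffices to show that an $h$-served set $J$ containing no starter has size at most $18\kappa\sqrt{hn}$. For $j\in J$, let $D_j=\bar B(z_j,\min(s_j,R(z_j)))$.

*Claim: every point $a\in\mathbb R^d$ lies in at most $\kappa k+1$ of the balls $D_j$.*

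The points $z_j$, $j\in J$, are distinct, so at most one equals $a$. If the claim fails, there are $j_0<\dots<j_k$ in $J$ with $a\in D_{j_l}$ for all $l$, such that the vectors $u_l=z_{j_l}-a$ lie in one cone. Write $d_l=\|u_l\|>0$.

For $p<l$, we have $d_l\le s_{j_l}\le\|u_p-u_l\|$. If $d_p\le d_l$, this contradicts (4). So $d_p>d_l$, and (4) gives
$$d_l\le\|u_p-u_l\|\le d_p-\tfrac35d_l.$$
Taking $p=0$ shows that $\|u_0-u_l\|<d_0\le R(z_{j_0})$ for $l\ge1$. The display also gives $d_p\ge\frac85d_l$. Hence, for $1\le l<k$,
$$\|u_l-u_k\|\ge d_l-d_k\ge\tfrac85d_{l+1}-d_k>d_{l+1}-\tfrac35d_k\ge\|u_{l+1}-u_k\|.$$
So $j_0$ is a starter. This contradiction proves the claim.

If $s_j\le R(z_j)$, then $D_j$ contains $a_j$. By the claim, there are at most $h(\kappa k+1)$ such indices. Every other index has $\nu(D_j)\ge m$. Integrating the claim against $\nu$ shows that there are at most $(\kappa k+1)/m=2h(\kappa k+1)$ of those. Since $k\le5\sqrt{n/h}$, we get $|J|\le3h(\kappa k+1)\le18\kappa\sqrt{hn}$. ∎

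**Proof of Theorem 6(i) and (ii).** Changing one $z_i$ changes $W_n(h)$ by at most one, since $i$ can be deleted from a served set. By the bounded differences inequality (McDiarmid, 1989), $W_n(h)$ exceeds its mean by $n^{2/3}$ with probability at most $\exp(-2n^{1/3})$. By the Borel–Cantelli lemma, almost surely, for all large $n$ and all $1\le h\le n$,
$$W_n(h)\le19\kappa\sqrt{hn}+n^{2/3}.$$

Apply Lemma 9, and let $H$ be a set of at most $h$ rounds. Consider its children $t\le T$ with $r_t>0$ and $x_t=z_{i(t)}$. Their indices $i(t)$ form an $h$-served set, with $a_{i(t)}=x_{N(t)}$. At most $h$ children have $r_t=0$. So almost surely, uniformly in $0\le h\le T$,
$$I_T(h)\le h+\eta T+19\kappa\sqrt{hT/\sigma}+o(T).\tag{5}$$
Take $h=\gamma T$, let $\gamma\to0$, and then let $\eta\to0$ along a sequence. This shows that $\mathcal X$ is resilient, so it is tame by Theorem 5.

For a $\sigma$-smoothed adversary, (5) holds with $\eta=0$. Combining it with (1) and Proposition 12,
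$$M_T(y)\le2L_T(y)+19\kappa\sqrt{L_T(y)\,T/\sigma}+o(T)$$
for all $y$. Part (ii) follows, since $\gamma\le\sqrt{\gamma/\sigma}$. ∎

### 5.2 The square root is necessary

**Proof of Theorem 6(iii).** Let $b=4\lceil1/\sqrt{\gamma\sigma}\rceil$, so that $4/\sigma\le4/\sqrt{\gamma\sigma}\le b\le8/\sqrt{\gamma\sigma}$. Put $\lambda=4^{-b}$ and
$$V_0=[0,\lambda],\qquad V_i=[4^{-i},4^{-i}+\lambda]\quad(1\le i<b).$$
Replace $[0,1]$ by these $b$ intervals, and repeat the construction inside each. Level $n$ consists of $b^n$ intervals of length $\lambda^n$, separated by gaps of at least $3\lambda^n$. Let $\nu$ give mass $1/(2b^n)$ to each of them, and mass $1/2$ to the point $3$.

The adversary plays in stages. Suppose $t_0$ rounds have passed. It picks $n\ge1$ with $m=b^n\ge4t_0$. Call a level-$n$ interval a *cluster* if it contains no earlier instance. There are between $3m/4$ and $m$ clusters.

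The adversary first plays the point $3$ for $\lceil m/\gamma\rceil$ rounds. It then tries to visit, in each cluster, the copies of $V_0,V_1,\dots,V_{b-1}$ once each and in this order. To do so, it lets $\mu_t$ equal $\nu/\sigma$ on the next copy in every unfinished cluster, and puts the remaining mass on $3$. The copies receive total mass at most $1/(2b\sigma)\le1$. Since $\sigma\le1/2$, the adversary is $\sigma$-smoothed. The stage ends when $mb/2$ instances have landed in clusters.

The first instance in each cluster gets label 1, and all other instances get label 0. A stage contains at most $m$ ones, and they come after at least $m/\gamma$ rounds at the point $3$. So $L_T(y)\le\gamma T$ for all $T$.

Consider an instance in a copy of $V_i$ with $i\ge1$. It is within $\frac54\,4^{-i}\lambda^n$ of the first instance in its cluster. It is at least $\frac{11}4\,4^{-i}\lambda^n$ from the other earlier instances in the cluster, and at least $\lambda^n$ from those outside. So it is misclassified. The stage therefore contains at least $mb/2-m\ge mb/4\ge m/\sqrt{\gamma\sigma}$ mistakes.

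Before the stage ends, fewer than $m/2$ clusters are finished, so at least $m/4$ are unfinished. Each round after the initial wait thus lands in a cluster with probability at least $1/(8b\sigma)$. The expected number of these rounds is at most $4mb^2\sigma\le256m/\gamma$. By Markov's inequality, with probability at least $1/2$ given the earlier stages, the stage ends by time
$$m/4+2m/\gamma+512m/\gamma\le515m/\gamma.$$
By the conditional Borel–Cantelli lemma, this almost surely happens in infinitely many stages. At the end of each of them, the mistake rate is at least $\frac1{515}\sqrt{\gamma/\sigma}$. ∎

## References

- R. Bhattacharjee, G. So and S. Dasgupta. Consistency of the $k_n$-nearest neighbor rule under adaptive sampling. *NeurIPS*, 2025.
- M. Blanchard. Universal online learning: an optimistically universal learning rule. *COLT*, 2022.
- M. Blanchard. Agnostic smoothed online learning. *STOC*, 2025. arXiv:2410.05124.
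- M. Blanchard and P. Jaillet. Universal regression with adversarial responses. *Annals of Statistics*, 2023.
- M. Blanchard, A. Shetty and A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.
- A. Block, Y. Dagan, N. Golowich and A. Rakhlin. Smoothed online learning is as easy as statistical learning. *COLT*, 2022.
- F. Cérou and A. Guyader. Nearest neighbor classification in infinite dimension. *ESAIM: Probability and Statistics*, 2006.
- T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 1967.
- S. Dasgupta and G. So. Online nearest neighbor classification. arXiv:2307.01170, 2023.
- S. Dasgupta and G. So. Online consistency of the nearest neighbor rule. *NeurIPS*, 2024. arXiv:2410.23644.
- N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS 2021*, 2022.
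- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- A. Rakhlin, K. Sridharan and A. Tewari. Online learning: stochastic and constrained adversaries. arXiv:1104.5070, 2011.
- G. So. Online nearest neighbor classification. Research exam slides, 2023.
- J. M. Steele. Empirical discrepancies and subadditive processes. *Annals of Probability*, 1978.
- C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 1977.
- M. Talagrand. The Glivenko–Cantelli problem. *Annals of Probability*, 1987.
- V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.
- S. Voitovych, A. Block, A. Rakhlin and A. Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.
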